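# Finite-depth theory for weight decay in ReLU networks: Beyond the leading order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least squared weight norm with which a ReLU network of depth $L$ represents a function grows linearly in $L$. Existing theory treats the next term as a constant that measures the regularity of the function. We show that this constant need not exist, and find the exact order of the term that replaces it. Piecewise linear maps obey a gap theorem: the cost is at most $L+O(1)$ if the map factors through the real line, and at least $L+c\sqrt{L\log L}$ otherwise. Once a small uniform error is allowed, the lower bound is attained by every map of Jacobian rank one on a convex polytope that does not factor through the line. Consequently, the number of samples that a minimum-norm network needs for uniform recovery is $O(1)$, $\exp\Theta(\sqrt{L\log L})$, or $\exp\Theta(L)$, according to the ranks of the target. Higher ranks behave differently. A thickened Möbius band of dimension $k$ costs $kL+\Theta(\log L)$, and a cost of $kL+O(1)$ is compatible with a bottleneck rank of $3k/2-3$.

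## 1. Introduction

The effect of weight decay on a learned function is summarized by the *representation cost* $R(f;L)$, the least squared parameter norm of a depth-$L$ network that computes $f$. This cost is well understood in two cases. With one hidden layer it is a total variation norm (Savarese et al., 2019; Ongie et al., 2020). For deep linear networks it is a power of a Schatten quasi-norm, and the cost per layer tends to the rank (Dai, Karzand and Srebro, 2021). No formula is known for deep nonlinear networks, and attention has turned to asymptotics in the depth.

Jacot (2023a) showed that the cost per layer lies asymptotically between two ranks. The *Jacobian rank* $\operatorname{Rank}_J f$ is the dimension of the image of $f$. The *bottleneck rank* $\operatorname{Rank}_{BN}f$ is the least dimension of a Euclidean space through which $f$ factors. He conjectured that the limit is the bottleneck rank. Jacot (2023b) then proposed the expansion

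$$R(f;L)=LR^{(0)}(f)+R^{(1)}(f)+L^{-1}R^{(2)}(f)+O(L^{-2}),\tag{1}$$

in which $R^{(1)}$ measures regularity.

The second term is essential for learning. Any finite sample can be interpolated at cost $L+O(1)$ by a map that factors through the line, so the leading term alone cannot say which fit a very deep network prefers. Yet $R^{(1)}$ is known to be finite only when the two ranks agree. This paper addresses two questions:

- Is the second term in (1) always bounded, and if not, how fast does it grow?
- How many samples does a network of depth $L$ need before it prefers the target to a spurious one-dimensional fit?

Specifically, let $\sigma(z)=\max(z,0)$ and consider the single layer of three neurons

$$f_*(x)=\bigl(\sigma(2x_i-x_1-x_2-x_3-1/2)\bigr)_{i=1}^3,\qquad x\in[0,1]^3.\tag{2}$$

At most one neuron is active at a time, so the image consists of three segments meeting at a point. We prove that

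$$R(f_*;L)=L+\Theta\bigl(\sqrt{L\log L}\bigr).\tag{3}$$

Thus the expansion (1) fails. The lower bound in (3) holds for every piecewise linear map of bottleneck rank at least two (Theorem 1). The upper bound holds, to any fixed uniform accuracy, for every map of Jacobian rank one on a convex polytope (Theorem 2). These bounds answer the second question for all piecewise linear targets on convex polytopes (Theorem 3). In higher ranks, the correction can be exactly logarithmic (Theorem 4), and it can be bounded even though the ranks differ (Theorem 5).

Intuitively, a layer of Frobenius norm close to one keeps only one direction intact. If the image of $f$ branches, two branches must overlap in that direction. They are then distinguished by a weak signal, which decays by a factor of about $P^{-P/2}$ over $P$ layers. The signal can be renewed, but the convexity of the ReLU forces each renewal to have a constant cost. Renewing every $P$ layers costs $L/P$, and making up for the decay costs $P\log P$. Balancing the two gives (3).

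### 1.1. Related work

The closest work is that of Jacot (2023a,b). Besides the results above, the first paper shows that a number of samples exponential in $L$ suffices to rule out rank-one fits of a target of higher Jacobian rank. The second shows that, in a network of cost $kL+O(1)$ and Jacobian rank $k$, most weight matrices are within $O(L^{-1/2})$ of a rank-$k$ partial isometry. Related leading-order bounds are known for convolutional networks (Wen and Jacot, 2024), residual networks (Boix-Adsera, 2025), and the extension of the cost to Lipschitz maps (Ongie and Parhi, 2026).

Golowich, Rakhlin and Shamir (2020) observed that a deep network with a bounded product of Frobenius norms contains a layer of nearly rank one; see also Timor, Vardi and Shamir (2023). Truncating that layer yields a lower bound of order $\log L$ on the correction in (3). Our lower bound starts from the same observation but follows the geometry through a long run of layers. Its area argument is a quantitative relative of the fact that Lipschitz maps of rank one on simply connected domains factor through trees (Wenger and Young, 2014). The passage between sums of squares and products of norms is standard (Neyshabur, Tomioka and Srebro, 2015).

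### 1.2. Organization of the paper

Section 2 gives definitions and basic bounds. Section 3 presents the two tools behind our results, and Section 4 states the gap theorem and its statistical consequence. Section 5 treats higher ranks, and Section 6 discusses the results. All proofs are in the Appendix.

## 2. Preliminaries### 2.1. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $s_1(W)\ge s_2(W)\ge\cdots$ for the singular values of $W$, padded with zeros. The segment between $x$ and $z$ is $[x,z]$. Throughout, $\Omega\subset\mathbb R^d$ is a compact polyhedron, that is, a finite union of simplices. The map $f:\Omega\to\mathbb R^D$ is continuous and piecewise linear (PL) with finitely many pieces. Positive constants $c,C,\varepsilon_0,L_0$ may depend on $f$ and $\Omega$, but not on the depth or the sample size.

### 2.2. Networks and ranks

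A network of depth $L$ has parameters $\theta=(W_\ell,b_\ell)_{\ell=1}^L$ and arbitrary finite widths. It computes $g_\theta=z_L$, where

$$z_1(x)=W_1x+b_1,\qquad z_\ell(x)=W_\ell\sigma(z_{\ell-1}(x))+b_\ell .$$

Its *cost* is $\|\theta\|^2=\sum_\ell(\|W_\ell\|_F^2+|b_\ell|^2)$. Define

$$R_\varepsilon(f;L)=\inf\Bigl\{\|\theta\|^2:\sup_\Omega|g_\theta-f|\le\varepsilon\Bigr\},\qquad R=R_0 .$$

Thus $R$ is the cost studied by Jacot (2023a,b). We set $\operatorname{Rank}_Jf=\dim f(\Omega)$, the largest rank of the derivative of $f$ along $\Omega$. We let $\operatorname{Rank}_{BN}f$ be the least $k$ such that $f=q\circ h$ with PL maps $h:\Omega\to\mathbb R^k$ and $q:\mathbb R^k\to\mathbb R^D$.

We use two standard facts. First, a PL map between compact polyhedra is simplicial for suitable triangulations (Rourke and Sanderson, 1972, Chapter 2). Second, a PL map on a compact polyhedron extends to a PL map on the ambient space, and is therefore computed by a finite ReLU network (Arora et al., 2018).

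Nonnegative signals pass through $\sigma$ unchanged, and signed ones can be carried as their positive and negative parts. Hence a formula with a bounded number of affine operations, ReLUs and minima, all with bounded coefficients, is a network of bounded depth and cost.

### 2.3. Basic bounds

Let $N(\theta)=\prod_\ell\|W_\ell\|_F$. Since $t^2\ge1+2\log t$,

$$\operatorname{Lip}(g_\theta)\le N(\theta)\le\exp\{(\|\theta\|^2-L)/2\}.\tag{4}$$

The following bounds are due to Jacot (2023a) when $\varepsilon=0$.

**Proposition 1.** *For $L\ge L_0$ and $0\le\varepsilon\le\varepsilon_0$,*
$$L\operatorname{Rank}_Jf-C\le R_\varepsilon(f;L)\le L\operatorname{Rank}_{BN}f+C .$$

Large weights in a few layers can be traded for a logarithmic cost.

**Lemma 1.** *Suppose that a network has depth $\ell$, has $D$ outputs, and satisfies $\|\theta\|\le\Lambda$, where $\Lambda\ge2$. Then the same function is computed by a network of depth and cost at most $C(\ell,D)\log\Lambda$.*

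## 3. Methodology: ordering and transport

### 3.1. Cheap networks order their inputs

Suppose that $g=q\circ h$ with $h$ real-valued and continuous, and order the inputs by $h$. If $y$ lies between $x$ and $z$, then $g(y)\in g([x,z])$ by the intermediate value theorem. Our first tool shows that deep networks have this property approximately, even when their norm product is far larger than any power of the depth.

**Proposition 2.** *Let $S\subset\mathbb R^d$ have $m\ge2$ points, and let $\delta>0$. Suppose that $L\ge L_0(S,\delta)$ and*
$$N(\theta)\le\exp\Bigl\{\frac{\sqrt{L\log L}}{600m}\Bigr\}.$$
*Then $S$ has a linear order such that, whenever $y$ lies between $x$ and $z$,*
$$\operatorname{dist}\bigl(g_\theta(y),g_\theta([x,z])\bigr)\le\delta .$$

No assumption is made on the widths or the biases.

### 3.2. Carrying a tree through one neuron

Define
$$T_m=\{t\in[0,1]^m:\ 0<t_j<1\text{ implies }t_i=0\text{ for all }i>j\}.$$
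Every tree with $m$ edges embeds in $T_m$. For $0<\tau\le1/4$, let
$$\psi_\tau(t)=\frac{\sigma(t-\tau)-\sigma(t-1+\tau)}{1-2\tau}.$$
Applied coordinatewise, $\psi_\tau$ maps $T_m$ into itself and moves no point by more than $\tau$.

**Proposition 3.** *For $L\ge L_0(m)$ and $e^{-2\sqrt L}\le\tau\le1/4$, the map $\psi_\tau$ on $T_m$ satisfies*
$$R(\psi_\tau;L)\le L+C(m)\sqrt{L\log L}.$$

The construction stores all coordinates in one neuron, at widely separated scales. Weak auxiliary neurons indicate which scale to read.

## 4. Main results

### 4.1. The gap theorem

**Theorem 1.** *Let $f$ be a PL map on a compact polyhedron.*

*(a) If $\operatorname{Rank}_{BN}f\le1$, then $R(f;L)\le L+C$ for $L\ge L_0$.*

*(b) If $\operatorname{Rank}_{BN}f\ge2$, then for $L\ge L_0$ and $0\le\varepsilon\le\varepsilon_0$,*
$$R_\varepsilon(f;L)\ge L+c\sqrt{L\log L}.$$

Part (a) restates Proposition 1. Part (b) shows that the cost determines whether $f$ factors through the line, and that no growth strictly between $O(1)$ and $\sqrt{L\log L}$ is possible for $R(f;L)-L$. The next result shows that the gap is sharp, including its logarithmic factor.

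**Theorem 2.** *Let $\Omega$ be a convex polytope, and suppose that $\operatorname{Rank}_Jf=1<\operatorname{Rank}_{BN}f$. For $L\ge L_0$ and $e^{-\sqrt L}\le\varepsilon\le\varepsilon_0$,*
$$c\sqrt{L\log L}\le R_\varepsilon(f;L)-L\le C\sqrt{L\log L}.$$
*The map $f_*$ in (2) satisfies the hypotheses, and for it the same bounds also hold at $\varepsilon=0$.*

In particular, $R^{(0)}(f_*)=1$ and $R^{(1)}(f_*)=\infty$. As a by-product, $R^{(0)}$ differs from the bottleneck rank. For these maps, the bottleneck rank first becomes visible in the second term.

### 4.2. Sample complexity as a function of depth

Let $\Omega$ be a convex polytope with nonempty interior, and let $x_1,\dots,x_n$ be independent and uniform on $\Omega$. Call $\widehat\theta$ a *minimum-norm fit* if it has depth $L$, satisfies
$$\max_i|g_{\widehat\theta}(x_i)-f(x_i)|\le\varepsilon,$$
and has cost within $1$ of the infimum under these constraints. Set

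$$\rho_f(L)=\begin{cases}1,&\operatorname{Rank}_{BN}f\le1,\\ \sqrt{L\log L},&\operatorname{Rank}_Jf=1<\operatorname{Rank}_{BN}f,\\ L,&\operatorname{Rank}_Jf\ge2.\end{cases}$$

**Theorem 3.** *Let $L\ge L_0$ and $e^{-\sqrt L}\le\varepsilon\le\varepsilon_0/2$.*

*(a) If $\log n\ge C\rho_f(L)$, then with probability at least $1-1/n$, every minimum-norm fit satisfies*
$$\sup_\Omega|g_{\widehat\theta}-f|\le\varepsilon+n^{-1/(4d)}.$$

*(b) If $\operatorname{Rank}_{BN}f\ge2$ and $\log n\le c\rho_f(L)$, then with probability at least $1-1/L$, every minimum-norm fit satisfies*
$$\sup_\Omega|g_{\widehat\theta}-f|>\varepsilon_0.$$

*For $f_*$, both statements also hold for exact interpolation, $\varepsilon=0$.*

The middle regime is the new one. With $n$ samples, a branching target of Jacobian rank one is recovered up to depths of order $(\log n)^2/\log\log n$, and not beyond. The critical depth is of order $\log n$ for targets of higher Jacobian rank, in agreement with Jacot (2023a).

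## 5. Higher ranks

One might expect Theorem 1 to hold with $L$ replaced by $kL$ and the line replaced by $\mathbb R^k$. This fails for every $k\ge2$. We illustrate it with identity maps, which correspond to exact autoencoding.

**Theorem 4.** *Let $k\ge2$.*

*(a) For every nonorientable compact PL $k$-manifold $M\subset\mathbb R^d$, possibly with boundary, and every $L$,*
$$R(\mathrm{id}_M;L)\ge kL+\log L .$$

*(b) There is such a manifold $M_k\subset\mathbb R^{k+1}$, a Möbius band times a cube, with*
$$R(\mathrm{id}_{M_k};L)\le kL+C\log L\quad\text{for }L\ge L_0 .$$

By Proposition 1, $\mathrm{id}_{M_k}$ has bottleneck rank $k+1$. Together with Theorem 2, this shows that (1) fails in every positive Jacobian rank. The correction is smaller here because one coordinate can serve as an address. Each layer then renews the weak signal on a different small part of the domain.

When another part of the domain has a larger dimension, even the logarithm can be removed.

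**Theorem 5.** *For every $m\ge3$, there is a compact polyhedron $\Omega\subset\mathbb R^{3m}$ whose identity map has Jacobian rank $k=2m+2$ and bottleneck rank $3m$, and satisfies*
$$R(\mathrm{id}_\Omega;L)=kL+O(1).$$

## 6. Discussion

We have determined the order of the finite-depth correction for maps of Jacobian rank one on convex polytopes, at any small positive uniform error. We have also exhibited two further behaviors in higher ranks. Two consequences deserve mention.

*Products of norms.* The proofs show that the least value of $N(\theta)$ among depth-$L$ networks computing $f_*$ is $\exp\Theta(\sqrt{L\log L})$. Hence a generalization bound proportional to this product must grow faster than any power of the depth, even for a target with three neurons.

*Low-rank weights and low-rank functions.* The networks in Theorem 5 meet the hypotheses of Jacot (2023b), so almost all their weight matrices are nearly of rank $k$. Their common function nevertheless does not factor through $\mathbb R^k$. By Theorem 1, this cannot happen for $k=1$.

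Several questions remain. We do not determine the least $k$ for which a bounded correction is compatible with a bottleneck rank above $k$; it lies between $2$ and $8$. The upper bound in Theorem 2 is not claimed at $\varepsilon=0$ for general maps. Finally, Theorem 3 concerns uniform error and nearly global minimizers. It makes no claim of failure in mean squared error, and no claim about the output of gradient descent.

## Appendix A: Proofs for Sections 2 and 3

**Proof of Proposition 1.** For the upper bound, write $f=q\circ h$, translate $h$ to be nonnegative on $\Omega$, and insert identity layers between networks for $h$ and $q$.

For the lower bound, assume $k=\operatorname{Rank}_Jf\ge1$. Take a $k$-simplex $\Delta\subset\Omega$ on which $f$ is affine and injective. If $\varepsilon$ is small, a degree argument shows that the projection of $g_\theta(\Delta)$ onto the affine hull of $f(\Delta)$ contains a fixed ball. The ReLU does not increase $k$-dimensional volume, and $W_\ell$ increases it by a factor of at most $\prod_{i\le k}s_i(W_\ell)$. Hence $\prod_\ell\prod_{i\le k}s_i(W_\ell)\ge c$. Summing $s^2\ge1+2\log s$ over these singular values proves the bound. ∎

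**Proof of Lemma 1.** Divide $W_i$ by $\Lambda$ and $b_i$ by $\Lambda^i$. The cost is now at most $1$, and the output is divided by $\Lambda^\ell$. Restore its positive and negative parts with $\lceil\ell\log_2\Lambda\rceil$ diagonal layers whose entries are at most $2$, and then subtract them. ∎

We next prepare the proof of Proposition 2. Fix $\zeta=1/100$ and $\eta=\zeta^2/2$. A *normalized layer* is a map $F(z)=W\sigma(z)+b$ with $\|W\|_F\le1$; it is $1$-Lipschitz. A map $F$ *preserves* a pair $p\ne o$ if
$$|F(p)-F(o)|\ge(1-\eta)|p-o|.$$
If a composition of normalized layers preserves a pair, then each consecutive run of its layers preserves the corresponding image pair. The *direction* of a nonzero vector $w$ is $w/|w|$.

**Lemma 2.** *Suppose that a normalized layer $F$ preserves $(p,o)$. Let $u,v$ be top left and right singular vectors of $W$, and let $\alpha$ be the direction of $p-o$. Write $\sigma(p)-\sigma(o)=|p-o|D_p\alpha$, where $D_p$ is the diagonal matrix of secant slopes, with entries in $[0,1]$.*

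*(i) We have $|\alpha-D_p\alpha|\le\zeta$ and $|\langle v,D_p\alpha\rangle|\ge1-2\zeta$.*

*(ii) If $|w|\le1$ and $|\langle v,w\rangle|\ge1/2$, then the direction of $Ww$ is within $3\zeta$ of $\operatorname{sgn}(\langle v,w\rangle)u$.*

**Proof.** We have $|WD_p\alpha|\ge1-\eta$. Thus $s_1(W)\ge1-\eta$ and $s_2(W)\le\sqrt{1-s_1(W)^2}\le\zeta$. Since $(1-t)^2\le1-t^2$ on $[0,1]$,
$$|\alpha-D_p\alpha|^2\le1-|D_p\alpha|^2\le\zeta^2.$$
For $|w|\le1$, write $Ww=s_1\langle v,w\rangle u+e$, where $e\perp u$ and $|e|\le\zeta$. Taking $w=D_p\alpha$ completes (i). In (ii), the tangent of the angle in question is at most $2\zeta/(1-\eta)\le3\zeta$. ∎

The following lemma is the main step. If a point lies between two others and both distances are preserved, then the image of every path joining the other two passes very close to its image.

**Lemma 3.** *Let $G$ be a composition of $P$ normalized layers that preserves $(p,o)$ and $(q,o)$. Suppose that the directions $\alpha$ of $p-o$ and $\beta$ of $q-o$ satisfy $|\alpha+\beta|\le6\zeta$. Let $\Gamma$ be a polygonal path from $p$ to $q$, and let $\Lambda$ bound both its length and $|p-o|$. Then*
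$$\operatorname{dist}(G(o),G(\Gamma))\le2\Lambda P^{-P/4}.$$

**Proof.** *Step 1: the two segments from $o$ stay on opposite sides.* Take $y\in[o,q]$ with $0<|y-o|\le|q-o|/2$. Follow $o,p,q,y$ through the layers, keeping the same names for their images. Let $\omega$ be the direction of $y-o$. Distances do not increase and $(q,o)$ is preserved, so $\rho:=|y-o|\le|q-o|$ at every stage. We claim that at every stage $y\ne o$ and

$$|\alpha+\beta|\le6\zeta,\qquad|\omega-\beta|\le6\zeta.\tag{5}$$

This holds initially. Assume that it holds before a layer, and let $D_p,D_q,u,v$ be as in Lemma 2. Then $|D_p\alpha+D_q\beta|\le8\zeta$. By Lemma 2(i), $\langle v,D_p\alpha\rangle$ and $\langle v,D_q\beta\rangle$ have opposite signs. Lemma 2(ii) gives the first inequality in (5) after the layer.

For the second inequality, write $\sigma(o+\rho\beta)-\sigma(o)=\rho D\beta$, with $D$ the diagonal matrix of secant slopes. By convexity, a secant slope of $\sigma$ based at $o_i$ is nondecreasing in its other endpoint. There are three cases with $\beta_i\ne0$:

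- If $\beta_i<0$, then $o_i+\rho\beta_i\ge q_i$, so $D_{ii}\ge(D_q)_{ii}$.
- If $\alpha_i<0<\beta_i$, then $D_{ii}\ge(D_p)_{ii}$.
- If $\alpha_i\ge0$ and $\beta_i>0$, then $|\beta_i|\le|\alpha_i+\beta_i|$.

In every case,
$$(1-D_{ii})|\beta_i|\le(1-(D_q)_{ii})|\beta_i|+(1-(D_p)_{ii})|\alpha_i|+|\alpha_i+\beta_i|.$$
Hence $|\beta-D\beta|\le8\zeta$. The vector $w=(\sigma(y)-\sigma(o))/\rho$ has norm at most $1$, and
$$|w-D_q\beta|\le|\omega-\beta|+|D\beta-\beta|+|\beta-D_q\beta|\le15\zeta .$$
So $\langle v,w\rangle$ has the sign of $\langle v,D_q\beta\rangle$ and modulus at least $1-17\zeta>1/2$. Lemma 2(ii) completes the induction. The same argument applies with $p$ and $q$ exchanged.

Now let $o,p,q$ denote the original points again. Let $\beta_*$ be the direction of $G(q)-G(o)$, and define
$$\phi(y)=\langle\beta_*,G(y)-G(o)\rangle,\qquad r(y)=|G(y)-G(o)|.$$
Then

$$\phi\ge r/3\ \text{ on }[o,q],\qquad\phi\le-r/3\ \text{ on }[o,p].\tag{6}$$

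On the halves of the segments nearest $o$, this follows from (5). On the other half of $[o,q]$, put $\ell=|q-o|$. The Lipschitz property gives $r\le\ell$ and $\phi\ge(1-\eta)\ell-\ell/2\ge\ell/3$. On the other half of $[o,p]$, with $\ell=|p-o|$, it gives $r\le\ell$ and $-\phi\ge(1-6\zeta)(1-\eta)\ell-\ell/2\ge\ell/3$.

*Step 2: areas contract.* Since $G$ preserves a pair, its weight matrices satisfy $\prod_js_1(W_j)\ge1-\eta$. Therefore
$$\sum_js_2(W_j)^2\le\sum_j(1-s_1(W_j)^2)\le-2\log(1-\eta)\le1 .$$
By the arithmetic–geometric mean inequality, $G$ multiplies two-dimensional areas by at most $\prod_js_1(W_j)s_2(W_j)\le P^{-P/2}$. The same bound holds for the planar map $\Phi=(\phi,r)$, because each component is a $1$-Lipschitz function of $G$.

*Step 3: a triangle is covered.* Let $r_0=\min_\Gamma r$, and assume $r_0>0$. The open triangle
$$\Delta=\{(a,b):|a|<b/3,\ 0<b<r_0\}$$
has area $r_0^2/3$. Consider the loop formed by $[o,p]$, $\Gamma$ and $[q,o]$. By (6) and the definition of $r_0$, the map $\Phi$ sends each of its three arcs into a half-plane disjoint from $\Delta$. The image loop is thus homotopic, outside $\Delta$, to the boundary of the triangle with vertices $0,\Phi(p),\Phi(q)$. That triangle contains $\Delta$, so the image loop has winding number $\pm1$ about each point of $\Delta$.

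The cone over $\Gamma$ with apex $o$ fills the loop and has area at most $\Lambda^2$. Its image under $\Phi$ must cover $\Delta$. The area formula now gives $r_0^2/3\le\Lambda^2P^{-P/2}$. ∎

**Proof of Proposition 2.** Put $A=\sqrt{L\log L}/(600m)$ and $\Lambda=\operatorname{diam}S$. Call a pair in $S$ *separated* if its outputs are more than $\delta$ apart. If there is no such pair, any order works. Otherwise $N(\theta)>0$. By positive homogeneity, we can rescale the layers so that every weight matrix has unit Frobenius norm and $g_\theta=N(\theta)z_L$.

Among layers $2,\dots,L$, take $J=\lceil m^2A/\eta\rceil+1$ disjoint consecutive windows, each of length $P+1=\lfloor(L-1)/J\rfloor$. A separated pair starts at distance at most $\Lambda$ and ends at distance at least $\delta e^{-A}$. For large $L$, the number of windows that fail to preserve it is therefore at most
$$\{A+\log(\Lambda/\delta)\}/\eta\le2A/\eta .$$
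There are fewer than $m^2/2$ pairs, so some window preserves all separated pairs.

Let $\ell$ be the first layer of that window, and let $u$ be a top left singular vector of $W_\ell$. Order $S$ by $\langle u,z_\ell(\cdot)\rangle$, breaking ties arbitrarily. Let $y$ lie between $x$ and $z$. The conclusion is immediate unless both $(x,y)$ and $(z,y)$ are separated. In that case, Lemma 2 shows that the directions of $z_\ell(x)-z_\ell(y)$ and $z_\ell(z)-z_\ell(y)$ are within $3\zeta$ of $\pm u$. The two signs are opposite by the choice of order.

Apply Lemma 3 to the remaining $P$ layers of the window, with $o=z_\ell(y)$ and $\Gamma=z_\ell([x,z])$. The later layers are $1$-Lipschitz, so
$$\operatorname{dist}\bigl(g_\theta(y),g_\theta([x,z])\bigr)\le2\Lambda\exp\{A-\tfrac14P\log P\}.$$
As $L\to\infty$, we have $P\sim\eta L/(m^2A)$ and $\log P\sim\frac12\log L$. Hence
$$\tfrac14P\log P\sim\frac{600^2\eta}{8}A=\tfrac94A,$$
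and the bound tends to zero. ∎

**Proof of Proposition 3.** Let $P=\lceil\sqrt{L/\log L}\rceil$ and $s=P^{-P/2}\le1/2$. For a parameter $0<\nu\le1/4$ chosen below, write $\psi=\psi_\nu$ and $\delta_i=(s\nu)^{i-1}$. Then

$$\sum_{j>i}\delta_j\le\nu\delta_i.\tag{7}$$

A point $t\in T_m$ is stored as $y_i=\delta_it_i$. We first build a block that changes the stored point from $t$ to $\psi(\psi(t))$.

*The block.* Compute $r=\sum_i\delta_i\psi(y_i/\delta_i)$. This uses bounded coefficients, because
$$\delta\,\psi(y/\delta)=\frac{\sigma(y-\delta\nu)-\sigma(y-\delta+\delta\nu)}{1-2\nu}.$$
Pass the nonnegative vector $(r,y)$ through $P$ layers with weight matrix $\operatorname{diag}(1,P^{-1/2}I_m)$. They have total cost $P+m$ and output $(r,sy)$. Next compute the gates
$$G_i=\sigma\Bigl(\delta_i-\sum_{j<i}\min\Bigl\{\frac{\delta_it_j}{\nu},\frac{\delta_i}{\nu}-\frac{\delta_it_j}{\nu}\Bigr\}\Bigr).$$
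For $j<i$, we have $\delta_i/\nu\le1$, and $\delta_it_j/\nu$ equals $sy_j$ times the coefficient $\delta_i/(s\nu\delta_j)\le1$. So the gates also use bounded coefficients. Finally, starting from $r_1=r$, set
$$y_i'=\min\{\delta_i\psi(r_i/\delta_i),G_i\},\qquad r_{i+1}=r_i-y_i'.$$
The block has depth $P+C_0$ and cost at most $P+C$, where $C_0$ and $C$ depend only on $m$.

*Correctness.* Let $j$ be the index with $0<t_j<1$, or put $j=m+1$ if there is none. For $i\le\min(j,m)$ we have $G_i=\delta_i$.

For $i<j$, suppose inductively that $r_i=\sum_{l\ge i}\delta_l\psi(t_l)$. By (7), $r_i/\delta_i\in[t_i,t_i+\nu]$. As $t_i\in\{0,1\}$, this gives $y_i'=\delta_it_i$, and the formula for $r_{i+1}$ follows.

If $j\le m$, all later coordinates of $t$ vanish. Thus $r_j=\delta_j\psi(t_j)$ and $y_j'=\delta_j\psi(\psi(t_j))$. If $\psi(t_j)\in\{0,1\}$, then $r_{j+1}=0$. Otherwise $\nu<t_j<1-\nu$, and $G_i=0$ for every $i>j$. In both cases $y_i'=0$ for $i>j$, as required.

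*Assembly.* Put
$$K=\bigl\lceil m\log_2\{2L/(s\tau)\}\bigr\rceil,\qquad B=\lfloor(L-1-K)/(P+C_0)\rfloor.$$
Both are $O(\sqrt{L\log L})$, and $B\ge1$ for large $L$. Choose $\nu$ by $(1-2\nu)^{2B}=1-2\tau$. Then $\tau/(2L)\le\nu\le\tau$, and the $2B$-fold iterate of $\psi_\nu$ is $\psi_\tau$.

Use one diagonal layer to store the input, followed by $B$ blocks. Since $\delta_m\ge2^{-K}$, the scaling can be undone by $K$ diagonal layers with entries at most $2$. Fewer than $P+C_0$ identity layers bring the depth to exactly $L$. The total cost is at most
$$BP+C(B+K+P)\le L+C\sqrt{L\log L}.\qquad∎$$

## Appendix B: Proofs for Section 4

**Proof of Theorem 1.** Only (b) needs proof. Triangulate $\Omega$ and $f(\Omega)$ so that $f$ is simplicial. Let $S$ consist of the vertices and edge midpoints of the triangulation of $\Omega$. Choose $\delta_0>0$ no larger than any positive number of the form
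$$\operatorname{dist}(f(y),[f(x),f(z)]),\qquad x,y,z\in S.$$
Set $\varepsilon_0=\delta=\delta_0/4$.

Suppose that $\sup_\Omega|g_\theta-f|\le\varepsilon_0$ and that $\theta$ satisfies the hypotheses of Proposition 2. Let $x,z\in S$ lie in a common simplex, and let $y$ lie between them in the resulting order. Then $f(y)$ is within $3\delta_0/4$ of $f([x,z])=[f(x),f(z)]$. By the choice of $\delta_0$,

$$f(y)\in[f(x),f(z)].\tag{8}$$

We show that (8) forces $f$ to factor through the line. List the vertices in order as $v_1,v_2,\dots$, and set
$$h(v_i)=\#\{j<i:f(v_j)\ne f(v_{j+1})\}.$$
Consider an edge with endpoints $x$ before $z$. If $f(x)=f(z)$, then (8) gives $h(x)=h(z)$.

If $f(x)\ne f(z)$, let $w$ be the midpoint of the edge. It cannot precede $x$, since (8) would give $f(x)\in[f(w),f(z)]$. For the same reason it cannot follow $z$. A vertex between $x$ and $w$ is mapped to a vertex of $f(\Omega)$ lying in $[f(x),f(w)]$, hence to $f(x)$. Likewise, a vertex between $w$ and $z$ is mapped to $f(z)$. Thus $h(z)=h(x)+1$.

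It follows that, on the vertices of any simplex, $h$ takes at most two values, which are consecutive integers. Extend $h$ affinely over each simplex. Define $q(h(v))=f(v)$ for vertices $v$, and extend $q$ affinely between consecutive integers. Then $q\circ h$ is affine on each simplex and agrees with $f$ at the vertices. So $f=q\circ h$, contradicting $\operatorname{Rank}_{BN}f\ge2$.

Hence, for large $L$, every network within $\varepsilon_0$ of $f$ has $\log N(\theta)>\sqrt{L\log L}/(600|S|)$. The result follows from (4). ∎

**Proof of Theorem 2.** The lower bound is Theorem 1. For the upper bound, make $f$ simplicial, so that $f(\Omega)$ is a finite graph. Since $\Omega$ is simply connected, $f$ lifts to a simplicial map into the universal cover of that graph. The image of the lift is a finite tree.

Root this tree, and number its $m$ edges so that each edge comes after those between it and the root. Let $t_i(x)$ be the fraction of edge $i$ covered by the path from the root to the lifted image of $x$. Then $t:\Omega\to T_m$ is PL, and
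$$f(x)=a_0+\sum_it_i(x)a_i,$$
where $a_0$ is the image of the root and $a_i$ is the displacement along edge $i$. Replacing $t$ by $\psi_\tau(t)$ changes the value by at most $\tau\max_{i\ge1}|a_i|$. Take $\tau=\min\{1/4,\varepsilon/\max_{i\ge1}|a_i|\}$. Composing a fixed network for $t$, the network of Proposition 3, and one affine layer proves the upper bound.

For $f_*$, put $t_i(x)=\frac12\sigma(2x_i-x_1-x_2-x_3)\in[0,\frac12]$. At most one $t_i$ is nonzero, so $t(x)\in T_3$ and $\operatorname{Rank}_Jf_*=1$. Moreover, $f_*=\psi_{1/4}\circ t$, so the construction is exact.

Finally, suppose that $f_*=q\circ h$ with $h$ real-valued. By symmetry, we may assume that $h(e_2)$ lies between $h(e_1)$ and $h(e_3)$, where the $e_i$ are the standard basis vectors. Then $f_*(e_2)\in f_*([e_1,e_3])$. But the second output is $1/2$ at $e_2$ and vanishes on $[e_1,e_3]$. Hence $\operatorname{Rank}_{BN}f_*\ge2$. ∎

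**Proof of Theorem 3.** (a) By Proposition 1 and Theorem 2,
$$\|\widehat\theta\|^2\le R_\varepsilon(f;L)+1\le L+C_1\rho_f(L).$$
By (4), $g_{\widehat\theta}$ has Lipschitz constant at most $e^{C_1\rho_f(L)/2}$.

Cover $\Omega$ by $O(\sqrt n)$ balls of diameter $n^{-1/(2d)}$ centered in $\Omega$. By convexity, each has probability at least $cn^{-1/2}$. For large $n$, all of them contain a sample with probability at least $1-1/n$. On this event, the uniform error is at most
$$\varepsilon+\bigl(e^{C_1\rho_f(L)/2}+\operatorname{Lip}f\bigr)n^{-1/(2d)}.$$
This is at most $\varepsilon+n^{-1/(4d)}$ when $\log n\ge C\rho_f(L)$ and $C$ is large enough.

(b) The first coordinate of a sample has bounded density. With probability at least $1-1/L$, the first coordinates of all samples are therefore at least $c_1/(n^2L)$ apart. Linear interpolation of the labels along this coordinate is then a depth-two network with parameter norm at most $(nL)^{C}$. By Lemma 1, it can be computed with depth and cost at most $C_2\log(nL)$. This is less than $L/2$ when $c$ is small and $L$ is large.

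Precede this network by layers with a single neuron that carries the first coordinate, translated to be nonnegative. The result interpolates the sample, so
$$\|\widehat\theta\|^2\le L+C_3\log(nL).$$
On the other hand, Theorem 1 and Proposition 1 give $R_{\varepsilon_0}(f;L)\ge L+c_2\rho_f(L)$. For small $c$ and large $L$, it follows that $\|\widehat\theta\|^2<R_{\varepsilon_0}(f;L)$, which proves the claim. ∎

## Appendix C: Proofs for Section 5

**Proof of Theorem 4(a).** Let $g_\theta$ be the identity on $M$. Every $W_\ell$ has rank at least $k$, so
$$\Pi=\prod_\ell\prod_{i\le k}s_i(W_\ell)>0.$$
Triangulate $M$ so that each preactivation is affine and does not change sign on any simplex. Fix $\ell$. Let $h:M\to\mathbb R^k$ give the coordinates of the input to $W_\ell$ along its top $k$ right singular vectors.

If $h$ is injective on every $k$-simplex, it induces an orientation on each. As $M$ is nonorientable, these orientations are not coherent. So two $k$-simplices with a common facet $F$ are mapped to the same side of the hyperplane through $h(F)$. Take a point $x$ in the relative interior of $F$, a basis $e_1,\dots,e_{k-1}$ of its tangent space, and the unit normals $u,v$ to $F$ pointing into the two simplices. For some $\lambda\ge0$, the matrix of one-sided derivatives at $x$,
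$$Z[h]=\bigl[\partial_{e_1}h,\dots,\partial_{e_{k-1}}h,\ \partial_uh-\lambda\partial_vh\bigr],$$
is singular. If instead $h$ is not injective on some $k$-simplex, the same holds with any facet of that simplex and $\lambda=0$.

Apply the operation $Z[\cdot]$ to every layer. For each $j$,
$$Z[\sigma(z_j)]=D_jZ[z_j]$$
with $D_j$ diagonal and with entries in $[0,1]$. This is clear for a neuron whose preactivation $z$ is nonzero at $x$. If $z(x)=0$, then $z$ vanishes on $F$. The only entry of its row that can be nonzero is $\partial_uz-\lambda\partial_vz$. This entry becomes $\sigma(\partial_uz)-\sigma(\lambda\partial_vz)$, so it is multiplied by a number in $[0,1]$.

At both the input and the output, the matrix is $[e_1,\dots,e_{k-1},u-\lambda v]$, which has rank $k$. Each $W_j$ multiplies the volume spanned by the columns by at most $s_1\cdots s_k$. At the input of $W_\ell$, the column space contains a unit vector orthogonal to the top $k$ right singular vectors. There the factor is at most $s_1\cdots s_{k-1}s_{k+1}$. The product of all volume factors is $1$, so
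$$s_{k+1}(W_\ell)\ge s_k(W_\ell)/\Pi\quad\text{for every }\ell .$$
Using $t\ge1+\log t$ and then Bernoulli's inequality,
$$\|\theta\|^2\ge\sum_\ell\Bigl\{\sum_{i<k}s_i(W_\ell)^2+(1+\Pi^{-2})s_k(W_\ell)^2\Bigr\}\ge kL+\log\{\Pi^2(1+\Pi^{-2})^L\}\ge kL+\log L .\qquad∎$$

We now construct the Möbius band. For $t\in\mathbb R$, $v\in[0,1]$ and an integer $j$, define
$$\mu_j=\min\{v,\sigma(t-j)\},\qquad Y_j=\mu_j-(v-\mu_{j-1}),\qquad Z_j=\mu_{j-1}-\mu_j .$$
If $\mu_j>0$, then $\mu_{j-1}=v$. Consequently,

$$|Y_j|+Z_j=v.\tag{9}$$

Also, $(Y_j,Z_j)=(-v,0)$ for $t\le j-1$, and $(Y_j,Z_j)=(v,0)$ for $t\ge j+1$. Thus
$$\Sigma=\{(t,Y_0,Z_0):|t|\le4,\ 0\le v\le1\}$$
is an embedded strip with a half twist near $t=0$. Let $U$ be the following region in the plane $z=0$:
$$([-4,-3]\times[-3,-1])\ \cup\ ([-4,4]\times[-3,-2])\ \cup\ ([3,4]\times[-3,0]).$$
The discs $\Sigma$ and $U$ meet along two boundary arcs. The planar orientation of $U$ is coherent with the $(t,v)$ orientation of $\Sigma$ at the right arc, but not at the left arc. Hence $M_2=\Sigma\cup U$ is a Möbius band.

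**Lemma 4.** *For each $n\ge2$, the identity on $M_2$ is the composition of an encoder, $n$ ReLU layers of width six, and a decoder, with the following properties.*

*(i) The encoder and decoder have bounded size and parameters of magnitude at most $n^C$. The output of the encoder is nonnegative.*

*(ii) In each middle layer, two neurons $w,q$ receive weight $1$ from their own previous values. All other weights and biases are $O(1/n)$.*

*(iii) On $M_2$, $w\ge1$ throughout. Every state with $0\le w\le1$, $q\ge0$ and the other four neurons zero is fixed by each middle layer.*

**Proof.** The layers move the twist along the strip. Let $\gamma=1/n$ and $\kappa=\gamma^3$. Define increasing PL bijections of the line by
$$T(t)=t+(n-1)\{\sigma(t-1)-\sigma(t-2)\},\qquad S(y)=y+(1-\kappa)\{\sigma(-y)-\sigma(-y-1)\}.$$
Thus $T$ stretches $[1,2]$ onto $[1,n+1]$. The map $S$ multiplies $[-1,0]$ by $\kappa$ and fixes $[0,\infty)$.

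For $(t,y,z)\in M_2$, put $\bar t=T(t)$ and $p_j=\sigma(\bar t-j)$. Starting from $y_0=S(y)$ and $z_0=z$, iterate

$$y_{j+1}=\min\{y_j,p_{j+1}\}-\kappa z_j,\qquad z_{j+1}=\sigma(y_j-p_{j+1}).\tag{10}$$

On $U$ we have $y_0\le0$ and $z_0=0$, so the state is constant. On $\Sigma$, with $\mu_j,Y_j,Z_j$ evaluated at $(\bar t,v)$, we claim that

$$y_j=S(Y_j)=\mu_j-\kappa(v-\mu_{j-1}),\qquad z_j=Z_j .\tag{11}$$

This holds for $j=0$, because $T$ fixes $(-\infty,1]$ and maps $[1,\infty)$ onto itself. Assume (11) for $j$. If $\mu_j>0$, then $y_j=\mu_j$ and $z_{j+1}=\mu_j-\mu_{j+1}$. If $\mu_j=0$, then $y_j\le0$ and $z_{j+1}=0=\mu_j-\mu_{j+1}$. In both cases,
$$y_{j+1}=y_j-z_{j+1}-\kappa z_j=\mu_{j+1}-\kappa(v-\mu_j),$$
which completes the induction.

To decode, let $K=\{(t,y,z):|t|\le2,\ z\ge0,\ |y|+z\le1\}$. Define a map $H$ on $K\cup M_2$ to be the identity on $M_2$ and
$$H(t,y,z)=\bigl(t,\ Y_0(t,|y|+z),\ Z_0(t,|y|+z)\bigr)\quad\text{on }K.$$
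The definitions agree on $K\cap M_2\subset\Sigma$ by (9). So $H$ is a PL map that does not depend on $n$.

The point $(t,S^{-1}(y_n),z_n)$ equals the input unless the input lies in $\Sigma$ with $-1<t<2$. In that case it lies in $K$, and (9) and (11) show that $H$ returns the input. Hence $H(T^{-1}(\bar t),S^{-1}(y_n),z_n)$ is always the input.

It remains to implement (10). Set $z_{-1}=0$, and define
$$w=1+\gamma(\bar t+4),\qquad q_j=p_j-y_j-\kappa z_{j-1}.$$
Then $q_0\ge0$. With $a_j=q_j-p_j+p_{j+1}+\kappa z_{j-1}$, the recursion becomes
$$q_{j+1}=\sigma(a_j),\qquad z_{j+1}=\sigma(-a_j).$$
At step $j$, store the six nonnegative numbers
$$\bigl(w,\ \gamma^2p_j,\ \gamma^2p_{j+1},\ \gamma^3q_j,\ \gamma^4z_j,\ \gamma^5z_{j-1}\bigr).$$
The fourth is the neuron $q$ of the statement. Since
$$\gamma^2p_j=\sigma\bigl(\gamma w-\gamma-\gamma^2(j+4)\bigr),$$
one ReLU layer produces the next six numbers, and its parameters are as in (ii). If $w\le1$, the two $p$-neurons output zero. Together with the displayed recursion, this gives (iii). The formulas for the initial state and the decoder give (i). ∎

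**Proof of Theorem 4(b).** Let $M_k=M_2\times[0,1]^{k-2}$. Use Lemma 4, and carry the last $k-2$ coordinates with unit weights. The middle layers cost $kn+O(1)$. For $n\le L$, Lemma 1 implements the encoder and decoder with depth and cost $O(\log L)$. Take $n=L-\lceil C\log L\rceil$ with $C$ large enough. Padding with $O(\log L)$ identity layers of bounded width completes the network. ∎

**Proof of Theorem 5.** Let $X=(M_2)^m\subset\mathbb R^{3m}$, and let $\Omega$ be the union of $X$ and a disjoint $k$-dimensional cube. Identify this cube with $[1,2]^k$. The Jacobian rank is $k$, so the lower bound on the cost follows from Proposition 1.

*The bottleneck rank.* It is at most $3m$. For the converse we use the classical deleted-product obstruction (Wu, 1965). Give $M_2$ a smooth structure, and let $V$ be the tangent bundle of $X$ restricted to the product of the core circles. This bundle has rank $2m$. Its total Stiefel–Whitney class is $\prod_i(1+a_i)$, where the $a_i$ generate the mod $2$ cohomology of the torus and $a_i^2=0$.

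Suppose that $h:X\to\mathbb R^r$ is continuous and injective. Then $v\mapsto h(\exp v)-h(\exp(-v))$ is odd and nowhere zero on a small sphere bundle of $V$. So the sum of $r$ copies of the tautological line bundle on the projective bundle $\mathbb P(V)$ has a nowhere zero section. The first Stiefel–Whitney class $\chi$ of that line bundle therefore satisfies $\chi^r=0$.

By the projective bundle formula (Husemoller, 1994), the pushforward of $\chi^{2m-1+j}$ to the torus is the degree-$j$ part of the inverse total class of $V$. That inverse is again $\prod_i(1+a_i)$. For $j=m$ we obtain $a_1\cdots a_m\ne0$. Hence $\chi^{3m-1}\ne0$, and $r\ge3m$.

*A network without biases.* Run $m$ copies of Lemma 4 in parallel. Add one neuron $h$ that carries the constant $1$, and replace every bias by a weight from $h$. The encoder, middle layers and decoder are now positively homogeneous. Their composition fixes $(x,1)$ for $x\in X$, and each of them maps $0$ to $0$.

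Each middle layer has $2m+1=k-1$ unit weights. By Lemma 4(iii), it fixes every nonnegative state in which all $w$-neurons are at most $h$ and only the neurons of type $w$, $q$ and $h$ are nonzero.

Scale down the layers of the encoder and decoder until their weights are bounded. This divides the output by some $\Lambda$ with $1\le\Lambda\le n^C$. Compensate by multiplying each middle layer by $e^\lambda$, where $\lambda=(\log\Lambda)/n$. Add one spare neuron, connected only to its own previous value, with weight $e^{-(k-1)\lambda}$. The middle layers then cost

$$n\bigl\{(k-1)e^{2\lambda}+e^{-2(k-1)\lambda}+O(n^{-2})\bigr\}=kn+O\bigl((\log n)^2/n\bigr).\tag{12}$$

*Carrying the cube.* We use $k$ such phases. Between phases, the state is a pair $(\xi,y)$. For $x\in X$ it is $((x,1),0)$. For a point $t\in[1,2]^k$ of the cube, the state before phase $j$ is
$$\xi=0,\qquad y_i=\begin{cases}\Lambda^{j-1}t_i,&i\ge j,\\ \Lambda^{j-1-k}t_i,&i<j.\end{cases}$$

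In phase $j$, encode $\xi$ and add the coordinates of $y$ to the resulting state as follows. Send $y_j$ to the spare neuron. Among the other coordinates, send one with the largest power of $\Lambda$ to $h$. Divide the remaining $2m$ coordinates by $4$, and send them to the $w$- and $q$-neurons.

For a cube input, the $w$- and $q$-neurons are then at most $h/2$. So the middle layers multiply the spare neuron by $\Lambda^{-(k-1)}$ and all the others by $\Lambda$. After these layers, every neuron is at most $2h$.

Let $w_1$ be the first $w$-neuron. It satisfies $w_1\ge h$ for inputs in $X$, and $w_1\le h/2$ for inputs in the cube. Hence, for the value $a$ of any neuron,
$$a'=\sigma\bigl(a-4\sigma(h-w_1)\bigr)$$
equals $a$ on $X$ and vanishes on the cube. Apply the decoder to the values $a'$ to obtain the new $\xi$. Read the new $y$ from the values $a-a'$, undoing the permutation and the factors $1/4$. This gives the state for phase $j+1$, at bounded additional depth and cost.

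After $k$ phases, the state equals the initial one. The maps between $\Omega$ and this initial state are fixed PL maps. Take $n=\lfloor(L-C)/k\rfloor$ with $C$ large enough, and pad with boundedly many identity layers. By (12), the total cost is $kL+O(1)$. ∎

## References

Arora, R., Basu, A., Mianjy, P. and Mukherjee, A. (2018). Understanding deep neural networks with rectified linear units. In *International Conference on Learning Representations*.

Boix-Adsera, E. (2025). On the inductive bias of infinite-depth ResNets and the bottleneck rank. arXiv:2501.19149.

Dai, Z., Karzand, M. and Srebro, N. (2021). Representation costs of linear neural networks: Analysis and design. In *Advances in Neural Information Processing Systems* **34**.

Golowich, N., Rakhlin, A. and Shamir, O. (2020). Size-independent sample complexity of neural networks. *Inf. Inference* **9** 473–504.

Husemoller, D. (1994). *Fibre Bundles*, 3rd ed. Springer, New York.

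Jacot, A. (2023a). Implicit bias of large depth networks: A notion of rank for nonlinear functions. In *International Conference on Learning Representations*. arXiv:2209.15055.

Jacot, A. (2023b). Bottleneck structure in learned features: Low-dimension vs regularity tradeoff. In *Advances in Neural Information Processing Systems* **36**. arXiv:2305.19008.

Neyshabur, B., Tomioka, R. and Srebro, N. (2015). Norm-based capacity control in neural networks. In *Conference on Learning Theory* 1376–1401.

Ongie, G. and Parhi, R. (2026). Representation costs in data science: Foundations and the quasi-Banach spaces of deep neural networks. arXiv:2606.14954.

Ongie, G., Willett, R., Soudry, D. and Srebro, N. (2020). A function space view of bounded norm infinite width ReLU nets: The multivariate case. In *International Conference on Learning Representations*.

Rourke, C. P. and Sanderson, B. J. (1972). *Introduction to Piecewise-Linear Topology*. Springer, Berlin.

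Savarese, P., Evron, I., Soudry, D. and Srebro, N. (2019). How do infinite width bounded norm networks look in function space? In *Conference on Learning Theory*.

Timor, N., Vardi, G. and Shamir, O. (2023). Implicit regularization towards rank minimization in ReLU networks. In *International Conference on Algorithmic Learning Theory*.

Wen, Y. and Jacot, A. (2024). Which frequencies do CNNs need? Emergent bottleneck structure in feature learning. In *International Conference on Machine Learning*.

Wenger, S. and Young, R. (2014). Lipschitz homotopy groups of the Heisenberg groups. *Geom. Funct. Anal.* **24** 387–402.

Wu, W.-T. (1965). *A Theory of Imbedding, Immersion, and Isotopy of Polytopes in a Euclidean Space*. Science Press, Beijing.
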